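# Coloring bounds based on exact subgraphs and the fractional chromatic number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite bounds on the chromatic number $\chi$ can be tightened by requiring certain submatrices to be convex combinations of coloring matrices. We determine how far this method can go. Whatever subgraphs are used, the bound is at most $2\chi_f-1$, where $\chi_f$ is the fractional chromatic number. When all subgraphs are used, we find the closure of the set of possible values for every given pair $(\chi_f,\chi)$. We also show that the copies of a graph $H$ can lift the bound above $\chi_f$ if and only if the complement of $H$ contains a kite or an odd cycle of length at least five. For subgraphs with stability number two, the gain over $\chi_f$ is at most a factor $5/4$, and this is best possible.

## 1 Introduction

Throughout, $G$ is a finite simple graph on $n$ vertices, with vertex set $V$, edge set $E$ and adjacency matrix $A$. A coloring of $G$ is a partition of $V$ into stable sets, called classes, and $\chi(G)$ is the least possible number of classes. The matrix of a coloring has entry $1$ in position $(i,j)$ if $i$ and $j$ lie in the same class, and $0$ otherwise. The convex hull of these matrices is $\mathrm{COL}(G)$.

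Pucher and Rendl [22] bound $\chi(G)$ from below by testing whether the semidefinite program
$$
P(t)\qquad \min \tfrac12\langle A,Y\rangle:\quad tY-J\succeq0,\quad \operatorname{diag}(Y)=e,\quad Y\ge0
$$
has a positive value. Following Adams, Anjos, Rendl and Wiegele [1], they tighten it with *exact subgraph constraints* $Y_I\in\mathrm{COL}(G_I)$. They choose the sets $I$ by structure rather than by size. For a clique $C$ and one more vertex $j$, the constraint gives the cutting plane
$$
\sum_{i\in C}Y_{ij}\le1. \tag{1}
$$
For Stable-Set they also use unions of two cliques and 5-cycles. In [23] they move on to subgraphs with stability number two, odd cycles and odd antiholes.

Let us impose these constraints for all sets in a family $\mathcal I$. The tightened program has value zero exactly when $t$ is at least
$$
\begin{aligned}
z(G,\mathcal I):=\min t:\quad &tY-J\succeq0,\quad \operatorname{diag}(Y)=e,\quad Y\ge0,\\
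&Y_{ij}=0\ \ \forall\, ij\in E,\quad Y_I\in \mathrm{COL}(G_I)\ \ \forall I\in\mathcal I .
\end{aligned}\tag{2}
$$
It therefore certifies $\chi(G)\ge\lceil z(G,\mathcal I)\rceil$. No family does better than
$$
z(G):=\min t:\quad tY-J\succeq0,\quad Y\in\mathrm{COL}(G).
$$
Gaar and Rendl [12] note that $z(G)\le\chi(G)$ and that equality need not hold, whereas the corresponding hierarchy for Stable-Set always reaches the stability number. We are not aware of any result on the size of this gap.

We ask how large a bound exact subgraphs can certify, and which subgraphs are needed for it. Both answers involve the fractional chromatic number $\chi_f(G)$. For $x\ge1$ put
$$
\ell(x):=\frac{x^2}{\lfloor x\rfloor+(x-\lfloor x\rfloor)^2}\ \ge\ x .
$$
In Section 2 we prove
$$
\ell(\chi_f(G))\ \le\ z(G)\ \le\ \min\{\chi(G),\,2\chi_f(G)-1\}. \tag{3}
$$
In Section 3 we show that, for prescribed $\chi_f$ and $\chi$, the values of $z$ are dense in this interval. In Section 4 we characterize the subgraphs whose constraints can lift the bound above $\chi_f$. Unions of two cliques never do so, while unions of three cliques can. Section 5 gives explicit values for Kneser graphs.

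The theta bound is known to stay at or below $\chi_f$ after nonnegativity and triangle inequalities are added, see Gvozdenović and Laurent [14] and Dukanovic and Rendl [6]. Our upper bound in (3) uses the sampling procedure of Broder [2] and Kleinberg and Tardos [16]. Related factors of two appear in the work of Chierichetti et al. [4] on hashing and of Dessmark et al. [5] on greedy clique partitions. Closest to Section 4, Galesi et al. [13] show that the fractional clique partition program is exact on cographs for the unweighted objective. Our characterization concerns all linear objectives at once. Complements without a kite also occur in the study of a different coloring polytope by Campos et al. [3].

Our notation is as follows. We write $e$ for the all-ones vector, $J=ee^T$, $I_n$ for the identity matrix and $\mathbf 1_S$ for the incidence vector of a set $S$. For $w\in\mathbb R^V$ we put $w(S)=\sum_{v\in S}w_v$. The subgraph and the principal submatrix induced by $I$ are $G_I$ and $Y_I$. We use $\overline G$ for the complement, $\sqcup$ for disjoint union, and $G\to G'$ to say that there is a homomorphism from $G$ to $G'$. The Kneser graph $K(a,b)$ has the $b$-subsets of $[a]=\{1,\dots,a\}$ as vertices, with disjoint sets adjacent.

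## 2 Bounds for $z(G)$

A *fractional coloring* gives weights $\lambda_S\ge0$ to the nonempty stable sets so that $\sum_{S\ni v}\lambda_S=1$ for each vertex $v$. The least total weight is $\chi_f(G)$. This minimum does not change if we only require $\sum_{S\ni v}\lambda_S\ge1$, see [24]. We call $Z=\sum_S\lambda_S\mathbf 1_S\mathbf 1_S^T$ the matrix of $\lambda$, and we write $\mathrm{FCOL}(G)$ for the set of all such matrices. Note that $\mathrm{COL}(G)\subseteq\mathrm{FCOL}(G)$. The following facts are standard, compare [6, 14].

**Lemma 1.** *Let $Z$ be the matrix of a fractional coloring of total weight $x$. Then $Z\ge0$, $\operatorname{diag}(Z)=e$, $Z$ vanishes on $E$, and $xZ-J\succeq0$. Moreover, $Z_I\in\mathrm{FCOL}(G_I)$ for every $I$.*

*Proof.* For $w\in\mathbb R^V$, the Cauchy–Schwarz inequality gives
$$
w(V)^2=\Big(\sum_S\lambda_Sw(S)\Big)^2\le x\sum_S\lambda_Sw(S)^2=x\,w^TZw .
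$$
For the last claim, replace each $S$ by $S\cap I$. The rest is immediate. ∎

A matrix $Y\in \mathrm{COL}(G)$ is the expected matrix of a random coloring. If its classes are $T_1,T_2,\dots$, where we allow empty classes, then
$$
w^TYw=\mathbb E\sum_i w(T_i)^2 . \tag{4}
$$
The condition $tY-J\succeq0$ says that (4) is at least $w(V)^2/t$ for all $w\in\mathbb R^V$. For a probability vector $w$ on $V$, let $\gamma(G,w)$ be the maximum of $\sum_iw(T_i)^2$ over all colorings.

**Lemma 2.**

(a) *For every probability vector $w$ we have $z(G)\ge1/\gamma(G,w)$.*

(b) *If a random coloring satisfies $\Pr[v\in T_i]=q_i$ for all $v$ and $i$, then $z(G)\le1/\sum_iq_i^2$.*

(c) *Let $U\subseteq V$ be a random set with $\Pr[v\in U]\ge1-\delta>0$ for all $v$. If $G_U\to G'$ for every outcome, then $z(G)\le z(G')/(1-\delta)^2$. In particular, $G\to G'$ implies $z(G)\le z(G')$.*

*Proof.* Part (a) follows from (4). For (b), note that $\mathbb E\,w(T_i)^2\ge(\mathbb E\,w(T_i))^2=q_i^2w(V)^2$ for every real vector $w$.

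For (c), we first discard vertices from $U$ at random so that $\Pr[v\in U]=1-\delta$ for all $v$. Given $U$, pull back an optimal random coloring of $G'$ along a homomorphism $\varphi:G_U\to G'$, and make every vertex outside $U$ a class of its own. Let $w\in\mathbb R^V$. Applying the semidefiniteness condition for $G'$ to the vector with entries $w(\varphi^{-1}(u))$, we obtain
$$
\mathbb E\sum_iw(T_i)^2\ \ge\ \frac{\mathbb E\,w(U)^2}{z(G')}\ \ge\ \frac{(1-\delta)^2w(V)^2}{z(G')} . \qquad ∎
$$

We can now prove (3). The bound $z(G)\le\chi(G)$ is Lemma 1 applied to an optimal coloring.

**Theorem 3.** *If $\chi_f(G)=x$, then $\ell(x)\le z(G)\le2x-1$. In particular, $z(G,\mathcal I)\le2\chi_f(G)-1$ for every family $\mathcal I$.*

*Proof.* By linear programming duality there is a vector $u\ge0$ with $u(V)=x$ and $u(S)\le1$ for all stable sets $S$. In any coloring, the numbers $u(T_i)$ lie in $[0,1]$ and sum to $x$. By convexity, their squares sum to at most $\lfloor x\rfloor+(x-\lfloor x\rfloor)^2$. Lemma 2(a) with $w=u/x$ gives the lower bound.

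For the upper bound, let $\lambda$ be an optimal fractional coloring and put $p=1/x$. Draw stable sets $S_1,S_2,\dots$ independently, choosing $S$ with probability $p\lambda_S$, and set
$$
T_i=S_i\setminus(S_1\cup\dots\cup S_{i-1}).
$$
Almost surely this is a coloring. Every vertex lies in $T_i$ with probability $q_i=p(1-p)^{i-1}$. Since
$$
\sum_iq_i^2=\frac{p^2}{1-(1-p)^2}=\frac1{2x-1},
$$
Lemma 2(b) completes the proof. ∎

The situation is different when $t$ equals the size of a clique, because (1) then holds with equality.

**Lemma 4.** *Let $Y$ be feasible for (2) with $t=k$, and let $C$ be a clique with $k$ vertices. Then $\sum_{i\in C}Y_{ij}=1$ for all $j\in V$.*

*Proof.* We have $\mathbf 1_C^T(kY-J)\mathbf 1_C=0$ and $kY-J\succeq0$. Hence $(kY-J)\mathbf 1_C=0$. ∎

**Corollary 5.** *We have $\chi(G)\le k$ if and only if $z(G\sqcup K_k)\le k$.*

*Proof.* Suppose that $z(G\sqcup K_k)\le k$. By Lemma 4, in the corresponding random coloring every vertex almost surely shares its class with a vertex of $K_k$. So $G$ is $k$-colorable. The converse follows from $z\le\chi$. ∎

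Thus, when $P(k)$ is tested for an integer $k$, adding a disjoint clique $K_k$ makes the method exact in the limit. The product with $K_k$ plays a similar role in [14].

## 3 The range of $z(G)$

If $\chi_f(G)\le2$, then $G$ is bipartite and all terms in (3) agree. So we fix an integer $k\ge3$ and a rational number $x$ with $2<x\le k$, and put
$$
M:=\min\{k,\,2x-1\}.
$$
We first construct graphs with $z$ close to $M$, and then remove their short cycles. Large girth will let us move from $\ell(x)$ to $M$ in small steps.

Let $\mu_p$ be the distribution of a random subset of $[N]$ that contains each element independently with probability $p$. Two set families are *cross-intersecting* if every member of one meets every member of the other.

**Lemma 6.** *Let $0<p\le\frac12$ and $q=p/(2-p)$. Let $\mathcal A_1,\dots,\mathcal A_k\subseteq2^{[N]}$ be pairwise cross-intersecting, and put $u_c=\mu_p(\mathcal A_c)$. Then*
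$$
\sum_{c=1}^k\frac{u_c}{2-u_c}\le\max\{1,kq\}.
$$

*Proof.* We begin with the usual spectral argument, see Friedgut [11]. Form disjoint random sets $X,X'$ by placing each element independently in $X$, in $X'$ or in neither, with probabilities $p$, $p$ and $1-2p$. Put $\rho=p/(1-p)\le1$. The functions
$$
h_R(X)=\prod_{j\in R}\frac{\mathbf 1_X(j)-p}{\sqrt{p(1-p)}},\qquad R\subseteq[N],
$$
form an orthonormal basis for $\mu_p$. The expectation of $h_R(X)h_{R'}(X')$ is $(-\rho)^{|R|}$ if $R=R'$, and zero otherwise.

Let $f_c(R)$ be the coefficients of the indicator of $\mathcal A_c$ in this basis. Then $f_c(\emptyset)=u_c$, and the squares of the other coefficients sum to $u_c(1-u_c)$. For $c\ne d$ we get
$$
\begin{aligned}
0=\Pr[X\in\mathcal A_c,\ X'\in\mathcal A_d]&=\sum_R(-\rho)^{|R|}f_c(R)f_d(R)\\
&\ge u_cu_d-\rho\sqrt{u_c(1-u_c)u_d(1-u_d)} .
\end{aligned}
$$
Hence $u_cu_d\le\rho^2(1-u_c)(1-u_d)$. With $\phi_c=u_c/(2-u_c)$ and $\sigma=\rho^2/4=q^2/(1-q)^2$, this reads
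$$
\phi_c\phi_d\le\sigma(1-\phi_c)(1-\phi_d).
$$

Let $s$ be the largest of the $\phi_c$. If $s\le q$, we are done. Otherwise, each of the other $k-1$ numbers is at most
$$
g(s)=\frac{\sigma(1-s)}{\sigma+(1-\sigma)s}.
$$
The derivative $g'(s)=-\sigma/(\sigma+(1-\sigma)s)^2$ is increasing, so $s+(k-1)g(s)$ is convex on $[q,1]$. Its values at the two endpoints are $kq$ and $1$. ∎

**Lemma 7.** *For every $\varepsilon>0$ there are a graph $H$ and a probability vector $w$ with $\chi(H)\le k$, $\chi_f(H)\le x$ and $\gamma(H,w)\le1/M+\varepsilon$.*

*Proof.* Choose $p$ with $1/x<p\le1/2$, and put $\beta=\max\{1,kp/(2-p)\}$. Let $H^*$ have vertex set $[k]\times2^{[N]}$, with $(c,X)$ and $(d,X')$ adjacent if $c\ne d$ and $X\cap X'=\emptyset$. Put $w^*(c,X)=\mu_p(X)/k$. We claim that
$$
\gamma(H^*,w^*)\le\beta/k. \tag{5}
$$

Take a coloring $T_1,\dots,T_m$, ordered so that the weights $s_i=w^*(T_i)$ are nonincreasing. Let $\mathcal A_{i,c}$ consist of all supersets of sets $X$ with $(c,X)\in T_i$. For fixed $i$, these $k$ families are pairwise cross-intersecting. Define
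$$
u_{i,c}=\mu_p(\mathcal A_{i,c}),\qquad y_{i,c}=\prod_{j\le i}(1-u_{j,c}),\qquad r_i=\frac1k\sum_cy_{i-1,c}\,u_{i,c},
$$
where $y_{0,c}=1$.

Harris's inequality [15] says that the $\mu_p$-measure of an intersection of down-closed families is at least the product of their measures. As in Kleitman's argument [17] (see also [8, Lemma 19]), we apply it to the complements of $\mathcal A_{1,c},\dots,\mathcal A_{i,c}$. This gives
$$
\sum_{j\le i}s_j\le\frac1k\sum_c(1-y_{i,c})=\sum_{j\le i}r_j .
$$
With $s_{m+1}=0$, summation by parts yields
$$
\sum_is_i(r_i-s_i)=\sum_i(s_i-s_{i+1})\sum_{j\le i}(r_j-s_j)\ge0, \tag{6}
$$
and so $\sum_is_i^2\le\sum_ir_i^2$ by Cauchy–Schwarz. Using Cauchy–Schwarz again, followed by Lemma 6, we obtain
$$
k^2r_i^2\le\Big(\sum_c\frac{u_{i,c}}{2-u_{i,c}}\Big)\sum_cy_{i-1,c}^2\,u_{i,c}(2-u_{i,c})\le\beta\sum_c\big(y_{i-1,c}^2-y_{i,c}^2\big).
$$
Summed over $i$, the right-hand side telescopes to at most $\beta k$. This proves (5).

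Now let $H$ be induced by the vertices with $|X|\ge N/x$, and let $w$ be the normalized restriction of $w^*$. The first coordinate is a $k$-coloring of $H$. The $N$ stable sets $\{(c,X):j\in X\}$, each with weight $x/N$, show that $\chi_f(H)\le x$.

Since $p>1/x$, the $w^*$-weight of $H$ tends to $1$ as $N\to\infty$. Every coloring of $H$ extends to $H^*$ by singletons, so $\gamma(H,w)\le(1+o(1))\beta/k$. Finally, $\beta/k\to1/M$ as $p\to1/x$. ∎

Next we remove the short cycles. The construction is the standard one of Erdős [9] and Nešetřil and Rödl [21]. We have to check that it hardly increases $\gamma$.

**Lemma 8.** *For every $\varepsilon>0$ and every $g$, there is a graph $L$ of girth greater than $g$ with $\chi(L)\le k$, $\chi_f(L)\le x$ and $z(L)\ge M-\varepsilon$.*

*Proof.* Let $\delta>0$ be small. Take $H$ and $w$ from Lemma 7 with $\gamma(H,w)\le1/M+\delta$. Replace each vertex $v$ by a set $W_v$ of $m$ vertices, where $m$ is large. For each edge $uv$ of $H$, join each pair in $W_u\times W_v$ independently with probability $16/(\delta^2m)$.

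Consider subsets of $W_u$ and $W_v$, both of size at least $\delta m$. The expected number of edges between them is at least $16m$. By Chernoff's bound, there are fewer than $8m$ with probability at most $\exp(-2m)$. There are at most $|E(H)|4^m$ such pairs of subsets, so with high probability each pair is joined by at least $8m$ edges.

The expected number of cycles of length at most $g$ is bounded independently of $m$, so with high probability there are fewer than $m$ of them. Delete one edge from each, and call the result $L$. Every pair of subsets as above is still joined by an edge. Since $L\to H$, we have $\chi(L)\le k$ and $\chi_f(L)\le x$.

Let $w'$ give weight $w_v/m$ to each vertex of $W_v$. For a coloring $T_1,T_2,\dots$ of $L$, put $f_i(v)=|T_i\cap W_v|/m$ and $s_i=w'(T_i)$. Each set $\{v:f_i(v)\ge\delta\}$ is stable in $H$.

We now color $H$ at random. Vertex $v$ picks the index $i$ with probability $f_i(v)$. It joins the class $T_i'$ if $f_i(v)\ge\delta$, and it becomes a singleton otherwise. Then $\mathbb E\,w(T_i')\ge\max\{0,s_i-\delta\}$, so
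$$
\gamma(H,w)\ge\sum_i\big(\mathbb E\,w(T'_i)\big)^2\ge\sum_i(s_i^2-2\delta s_i)=\sum_is_i^2-2\delta .
$$
Thus $\gamma(L,w')\le1/M+3\delta$, and Lemma 2(a) gives the claim for small $\delta$. ∎

For the other end of the interval we use circular cliques and the Borsuk graphs of Erdős and Hajnal [10].

**Lemma 9.** *For every $\varepsilon>0$ there is a graph $G_0$ with $\chi(G_0)=k$, $\chi_f(G_0)=x$ and $z(G_0)\le\ell(x)+\varepsilon$.*

*Proof.* Write $x=a/b$. Let $D$ be the graph on $\mathbb Z_a$ in which two vertices are adjacent if their circular distance is at least $b$. It has $\chi_f(D)=x$, see [24]. Cutting $\mathbb Z_a$ into $\lfloor x\rfloor$ intervals of length $b$ and one shorter, possibly empty, interval gives a coloring with $\lceil x\rceil\le k$ classes. Rotating this coloring at random and applying Lemma 2(b), we get $z(D)\le\ell(x)$.

Next, for small $\eta>0$, join two points $u,v$ of the unit sphere $S^{k-2}$ if $\|u+v\|\le\eta$. By the Borsuk–Ulam theorem, whenever $k-1$ closed sets cover $S^{k-2}$, one of them contains two antipodal points. Applied to the closures of the color classes, this shows that the graph is not $(k-1)$-colorable. By the de Bruijn–Erdős compactness theorem, the same holds for some finite subgraph. Deleting vertices, we obtain a finite subgraph $B$ with $\chi(B)=k$.

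For a uniformly random unit vector $h$, the two sets
$$
B^\pm=\{v\in V(B):\pm\langle v,h\rangle>\eta/2\}
$$
are stable and disjoint. Each contains a given vertex with probability $(1-\delta)/2$, where $\delta\to0$ as $\eta\to0$. Hence $\chi_f(B)\le2/(1-\delta)\le x$ for small $\eta$.

Put $G_0=D\sqcup B$. The subgraph induced by $V(D)\cup B^+\cup B^-$ maps to $D$, because its part in $B$ is bipartite. Lemma 2(c) gives $z(G_0)\le\ell(x)/(1-\delta)^2$. ∎

**Theorem 10.** *Let $k\ge3$ be an integer, and let $x$ be rational with $2<x\le k$. The closure of*
$$
\{z(G):\ \chi_f(G)=x,\ \chi(G)=k\}
$$
*is the interval $[\,\ell(x),\ \min\{k,2x-1\}\,]$.*

*Proof.* By (3), all values lie in this interval. Given $\varepsilon>0$, choose an integer $d\ge2$ with $k\big((1-1/d)^{-2}-1\big)\le\varepsilon$. Take $G_0$ from Lemma 9, and take $L$ from Lemma 8 with girth greater than $2d$. Number the vertices of $L$ as $v_1,v_2,\dots$ and put $G_j=G_0\sqcup L_{\{v_1,\dots,v_j\}}$. Every $G_j$ has $\chi_f=x$ and $\chi=k$.

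Fix $j\ge1$ and choose $i\in[d]$ uniformly at random. Remove from $G_j$ the vertices at distance exactly $i$ from $v_j$. Each vertex is removed with probability at most $1/d$. By the girth condition, the remaining component of $v_j$ is a tree, so it maps to an edge of $G_0$. All other components lie in $G_{j-1}$. Lemma 2(c) therefore gives
$$
z(G_{j-1})\le z(G_j)\le\frac{z(G_{j-1})}{(1-1/d)^2}\le z(G_{j-1})+\varepsilon .
$$
So the sequence $z(G_j)$ starts at a value at most $\ell(x)+\varepsilon$, ends at a value at least $M-\varepsilon$, and increases in steps of at most $\varepsilon$. ∎

Taking $x$ slightly above $2$, or slightly above $(k+1)/2$, gives the two extreme cases.

**Corollary 11.** *Let $k\ge3$ and $\varepsilon>0$. Some graph with $\chi=k$ has $z<2+\varepsilon$. Some graph with $\chi=k$ has $z>k-\varepsilon$ and $\chi_f<(k+1)/2+\varepsilon$.*

## 4 Strengthening of $P(t)$ beyond $\chi_f(G)$

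We now turn to the choice of subgraphs. Call a graph $H$ *tame* if $\mathrm{COL}(H)=\mathrm{FCOL}(H)$. By Lemma 1,
$$
z(G,\mathcal I)\le\chi_f(G)\quad\text{whenever $G_I$ is tame for all } I\in\mathcal I. \tag{7}
$$
We first determine the tame graphs, and then show that (7) fails for every other graph.

The *kite* is the graph on $\{1,\dots,5\}$ with edges $12,13,23,14,24,35$. In this section, "contains" refers to subgraphs that need not be induced. We write $123$ for the set $\{1,2,3\}$, and we separate the classes of a partition by bars.

**Lemma 12.** *If $\overline H$ contains a kite or an odd cycle of length at least five, then $H$ is not tame.*

*Proof.* In both cases we define a fractional coloring on the given subgraph, and give weight $1$ to each singleton outside it. If its matrix $Z$ lies in $\mathrm{COL}(H)$, then $Z$ is an average of coloring matrices $Y$ that vanish wherever $Z$ does.

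For a cycle of length $2m+1\ge5$, give weight $1/2$ to each of its edges. Every such $Y$ describes a matching in the cycle, and so uses at most $m$ edges. But the entries of $Z$ on these edges sum to $m+1/2$.

For the kite, give weight $1/2$ to the sets $123$, $14$, $24$, $35$ and $5$. Then $Z$ equals $1/2$ on the edges of the kite and vanishes on all other pairs. We claim that every partition of the kite into cliques satisfies
$$
2(Y_{13}+Y_{23}+Y_{35})+(Y_{14}+Y_{24}-Y_{12})\le3 .
$$
If $123$ is a class, the left-hand side equals $3$. Otherwise each bracket is at most $1$. For $Z$, however, the left-hand side is $7/2$. ∎

For the converse we decompose $\overline H$ into blocks. A *book* is a graph $K_{1,1,r}$ with $r\ge1$. It has two adjacent *spine* vertices and $r$ *pages*, each adjacent to both spine vertices. Maffray [20] showed that if a graph contains no odd cycle of length at least five, then each of its blocks is bipartite, a book or $K_4$.

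Fix a fractional coloring $\lambda$ of $H$ with matrix $Z$. Every stable set of size at least two is a clique of $\overline H$, and so lies in exactly one block. The *load* of a vertex $v$ in a block $B$ is
$$
d_B(v)=\sum\{\lambda_S:\ v\in S\subseteq B,\ |S|\ge2\}.
$$
Thus $\sum_Bd_B(v)\le1$.

A *realization* of $B$ is a random partition of $B$ into cliques of $\overline H$, in which distinct vertices $u,v$ share a class with probability $Z_{uv}$. A vertex is *busy* if its class is not a singleton. The realization *respects* $v$ if $v$ is busy with probability at most $d_B(v)$.

**Lemma 13.** *Let $B$ be a block of $\overline H$.*

(a) *If $B$ is bipartite, it has a realization that respects all vertices.*

(b) *If $B$ is a book, it has a realization that respects both spine vertices. If there is only one page, the realization respects the page as well.*

(c) *If $B=K_4$ is a component of $\overline H$, it has a realization.*

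*Proof.* (a) The weights $\lambda_{uv}=Z_{uv}$ form a fractional matching. In a bipartite graph, this is a convex combination of matchings.

(b) Let $1,2$ be the spine, and let $\zeta=Z_{12}$ be the total weight of the sets containing $12$. The loads of the spine vertices give
$$
\sum_j\lambda_{1j}\le1-\zeta,\qquad\sum_j\lambda_{2j}\le1-\zeta, \tag{8}
$$
where $j$ runs over the pages. Suppose first that also
$$
\lambda_{1j}+\lambda_{2j}\le1-\zeta\quad\text{for every page } j. \tag{9}
$$
For each $S\supseteq12$, with probability $\lambda_S$ we make $S$ the only class that is not a singleton. With the remaining probability $1-\zeta$, we take a random matching between spine and pages, with edge probabilities $\lambda_{ij}/(1-\zeta)$. Such a matching exists by (8) and (9), as in (a). Each clique $S$ of $B$ with $|S|\ge2$ is then a class with probability $\lambda_S$. So we have a realization that respects all vertices.

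Now suppose that $\lambda_{1j}+\lambda_{2j}=1-\zeta+2\eta$ with $\eta>0$ for some page $j$. By (8), both $\lambda_{1j}$ and $\lambda_{2j}$ are at least $2\eta$. Since the load of $j$ is at most $1$, we also have $\zeta-\lambda_{12j}\ge2\eta$. We may therefore change the weights as follows.

- Subtract $\eta$ from each of $\lambda_{1j}$ and $\lambda_{2j}$, and add $\eta$ to $\lambda_{12j}$.
- Remove a total weight $\eta$ from the other sets containing $12$.
- For each page $i\neq j$, add the amount removed from $\lambda_{12i}$ to both $\lambda_{1i}$ and $\lambda_{2i}$.

The off-diagonal entries of $Z$ stay the same, and the loads of $1$, $2$ and $j$ do not increase. So (8) still holds, and now $\lambda_{1j}+\lambda_{2j}=1-\zeta$. Adding the two inequalities in (8) gives (9) for all other pages. The construction above used only (8) and (9), so it applies to the new weights.

(c) We may assume that $\overline H=K_4$, and that $\lambda$ is a vertex of the polytope of fractional colorings. The sets in its support then have linearly independent incidence vectors. So there are at most four of them, and they determine $\lambda$.

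If some pair lies in none of these sets, then $\lambda$ is supported on the cliques of a book, and (b) applies. If $1234$ is in the support, then $Z=J$. Otherwise the support contains a triple, since it cannot contain all six pairs. Up to symmetry there are four cases.

- *One triple.* The support is $123,14,24,34$, with weights $\frac23,\frac13,\frac13,\frac13$. Then $Z$ is the average of the matrices of $1234$, $123|4$ and $1|2|3|4$.
- *Two triples.* The support contains $123,124,34$. Weights $\frac12$ on these sets already form a fractional coloring, which must be $\lambda$. Then $Z$ is the average of the matrices of $1234$ and $12|3|4$.
- *Three triples.* The support consists of $123,124,134$ and at most one smaller set, which we may assume avoids $4$. Then vertex $1$ is covered with greater weight than vertex $4$, which is impossible.
- *Four triples.* All weights are $\frac13$, and $Z=\frac23J+\frac13I_4$. ∎

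For a graph $G$, let $\mathcal I_H$ be the family of all vertex sets that induce a copy of $H$.

**Theorem 14.** *The following are equivalent for a graph $H$.*

(i) *$z(G,\mathcal I_H)\le\chi_f(G)$ for every graph $G$.*

(ii) *$\mathrm{COL}(H)=\mathrm{FCOL}(H)$.*

(iii) *$\overline H$ contains no kite and no odd cycle of length at least five.*

*Proof.* Condition (ii) implies (i) by (7), and it implies (iii) by Lemma 12.

Assume (iii), and let $Z\in\mathrm{FCOL}(H)$. A block $K_4$ of $\overline H$ contains no cut vertex, since an edge leaving the block would complete a kite. For the same reason, no page of a book with at least two pages is a cut vertex. By Maffray's theorem and Lemma 13, every block has a realization that respects its cut vertices.

Order the blocks so that each meets the union of the earlier ones in at most one vertex. We combine the realizations in this order. We maintain that each cut vertex is busy with probability at most the sum of its loads in the blocks treated so far.

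Suppose that the next block meets the earlier ones in $v$. The probabilities that $v$ is busy in the old and in the new random partition sum to at most $\sum_Bd_B(v)\le1$. So we can couple the two partitions in such a way that $v$ is never busy in both. Their classes of size at least two are then disjoint, and we keep all of them. If there is no common vertex, any coupling will do.

In the end we have a random coloring of $H$. Two vertices with no common block never share a class, and $Z$ vanishes on such pairs. So the expected matrix is $Z$, which proves (ii).

Finally, assume that (ii) fails. The rational fractional colorings that are positive on every nonempty stable set are dense among all fractional colorings. Since $\mathrm{COL}(H)$ is closed, one of them, say $\lambda$, has a matrix $Z\notin\mathrm{COL}(H)$. Let $b$ be a common denominator of its weights, and let $k\ge\max\{3,\sum_S\lambda_S\}$ be an integer. Choose disjoint sets $R_S\subseteq[kb]$ with $|R_S|=b\lambda_S$, and put $X_v=\bigcup_{S\ni v}R_S$. Then
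$$
|X_v|=b,\qquad|X_u\cap X_v|=bZ_{uv}.
$$
As all singletons and all stable pairs have positive weight, the sets $X_v$ are distinct and induce a copy of $H$ in $G=K(kb,b)$. We have $\chi_f(G)=k$, see [24].

Suppose that $Y$ is feasible for (2) with $t=k$ and $\mathcal I=\mathcal I_H$. After averaging over the permutations of $[kb]$, we may assume that $Y_{X,X'}=f(|X\cap X'|)$, where $f(0)=0$ and $f(b)=1$.

Fix a $b$-set $X$, and let $i,j\ge0$ with $i+j\le b$. There is a partition of $[kb]$ into $k$ sets of size $b$ that meet $X$ in $i,\ j,\ b-i-j,\ 0,\dots,0$ elements. These sets form a clique, so Lemma 4 gives
$$
f(i)+f(j)+f(b-i-j)=1 .
$$
Comparing this with the same equation for the pair $(i+j,0)$, we get $f(i+j)=f(i)+f(j)$. Hence $f(i)=i/b$. The submatrix of $Y$ on our copy of $H$ is then $Z\notin\mathrm{COL}(H)$, a contradiction. So $z(G,\mathcal I_H)>\chi_f(G)$, and (i) fails. ∎

The complement of a union of two cliques is bipartite. Both obstructions in (iii) are non-bipartite and have at least five vertices. Together with (7), this gives the following statement.

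**Corollary 15.** *If every set in $\mathcal I$ is a union of two cliques or has at most four vertices, then $z(G,\mathcal I)\le\chi_f(G)$.*

This covers the inequalities (1). The 5-cycle is a union of three cliques and is not tame, so neither "two" nor "four" can be increased. The 5-cycle also has stability number two, and for such subgraphs we can determine the possible gain. Let $\mathcal I_2$ be the family of all sets $I$ with $\alpha(G_I)\le2$.

**Theorem 16.** *Every graph satisfies $z(G,\mathcal I_2)\le\frac54\chi_f(G)$. The constant $\frac54$ is best possible, even if only induced 5-cycles are used.*

*Proof.* Let $Z$ be the matrix of an optimal fractional coloring, and put $Y=\frac45Z+\frac15I_n$. Lemma 1 gives $\frac54\chi_f(G)\,Y-J\succeq0$.

Let $I\in\mathcal I_2$. The colorings of $G_I$ correspond to the matchings of the triangle-free graph $\overline{G_I}$, and the off-diagonal entries of $Z_I$ form a fractional matching in this graph. By Edmonds' theorem [7], a fractional matching is a convex combination of matchings if every odd vertex set $U$ spans weight at most $(|U|-1)/2$.

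We check this condition for $Y$. If $|U|=3$, the edges in $U$ share a vertex, so their weight is at most $1$. If $|U|\ge5$, their weight is at most $\frac25|U|\le(|U|-1)/2$. Thus $Y_I\in\mathrm{COL}(G_I)$.

For sharpness, take $G=K(m,2)$ with $m\ge5$, which has $\chi_f(G)=m/2$. By symmetry we may assume that an optimal $Y$ has the same entry $y$ for all distinct intersecting pairs. The vertices $12,23,34,45,15$ induce a 5-cycle. A coloring of it has at most two monochromatic pairs, so $5y\le2$. Now $e^T(tY-J)e\ge0$ gives
$$
t\ \ge\ \frac{\binom m2}{1+2(m-2)y}\ \ge\ \frac{5m(m-1)}{2(4m-3)}. \tag{10}
$$
The ratio of the right-hand side to $m/2$ tends to $5/4$. ∎

## 5 Examples

For $G=K(m,2)$ with $m\ge5$, all our bounds have closed forms. Here $n=\binom m2$. The symmetrized matrices are $Y=I_n+y\overline A$ with $y\ge0$, where $\overline A$ is the adjacency matrix of $\overline G$. The smallest eigenvalue of $\overline A$ is $-2$, and $e$ is an eigenvector. Hence $tY-J\succeq0$ holds exactly when $y\le1/2$ and the first inequality in (10) holds.

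The value $y=1/2$ comes from the fractional coloring by the $m$ stars. So the bound is $m/2$, with or without the inequalities (1). The value $y=2/5$ gives the matrix in the proof of Theorem 16, so $z(G,\mathcal I_2)$ equals the right-hand side of (10).

To find $z(G)$, note that every stable set is a star or a triangle in $K_m$. For $s\le m-3$, any $s$ classes therefore contain at most $(m-1)+\dots+(m-s)$ vertices of $G$. There is a coloring with class sizes $m-1,m-2,\dots,3$, followed by one more class of size $3$. By the argument in (6), it maximizes the sum of the squared class sizes. Lemma 2(a) with uniform $w$ gives a lower bound on $z(G)$, and the symmetrization of this coloring attains it. Thus
$$
z(K(m,2))=\binom m2^2\Big/\Big(4+\sum_{j=1}^{m-1}j^2\Big).
$$

Table 1 lists some values. The last column uses Lovász's theorem [19] that $\chi(K(a,b))=a-2b+2$ for $a\ge2b$.

| Graph | $n$ | bound with (1) | $z(G,\mathcal I_2)$ | $z(G)$ | $\chi(G)$ |
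|---|---:|---:|---:|---:|---:|
| $K(5,2)$ | 10 | 2.50 | 2.94 | 2.94 | 3 |
| $K(8,2)$ | 28 | 4.00 | 4.83 | 5.44 | 6 |
| $K(11,2)$ | 55 | 5.50 | 6.71 | 7.78 | 9 |
| $K(20,2)$ | 190 | 10.00 | 12.34 | 14.59 | 18 |
| $K(50,2)$ | 1225 | 25.00 | 31.09 | 37.12 | 48 |

*Table 1: Bounds for Kneser graphs, rounded to two decimals.*

Already for $K(11,2)$, no family of exact subgraph constraints certifies the chromatic number. The graph $K(3b,b)$ has fewer than $8^b$ vertices and chromatic number $b+2$, while Theorem 3 gives $z\le5$. On the other hand, $\chi\le(1+\ln n)\chi_f$ for every graph [18]. So the largest ratio $\chi(G)/z(G)$ over graphs on $n$ vertices has order $\log n$.

## 6 Summary and Conclusion

Exact subgraph constraints move the relaxation $P(t)$ towards a parameter that stays within a factor two of the fractional chromatic number. Theorems 3 and 10 give its range in terms of $\chi_f$ and $\chi$. Theorem 14 identifies the subgraphs that can take the bound beyond $\chi_f$, and Theorem 16 gives the largest gain from subgraphs with stability number two. For a test with a fixed integer $k$, Corollary 5 shows that a disjoint clique $K_k$ restores exactness in the limit.

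One quantitative question remains open. Let $\rho_r$ be the supremum of $z(G,\mathcal I)/\chi_f(G)$ over all graphs $G$, where $\mathcal I$ consists of all unions of at most $r$ cliques. Our results give $\rho_2=1$, $\rho_3\ge5/4$ and $\rho_r\to2$. We do not know the exact value of $\rho_r$ for any $r\ge3$.
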